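# A sharp ceiling on the memory of conditionally beta ARFIMA processes with martingale difference errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work we ask when a time series can be conditionally beta, with constant precision, while its link transform is an ARFIMA process with martingale difference errors. This is the hypothesis from which the βARFIMA model is derived. We prove that, in a stationary solution with finite variance, the errors carry at least a fraction $1/2$ of the variance under the logit link, and $1-\pi/4$ under the probit link. Both constants are optimal for every precision, since we construct a solution for all causal and invertible coefficients that satisfy the bound strictly. For fractional noise and the logit link, a finite variance solution exists if $d<d^*\approx0.395$, and is then unique and ergodic, while none exists if $d>d^*$. For $d\ge0.43$ the moving average equation has no solution with strictly stationary errors, even of infinite variance. Finally, for the logit link and $d>0$, no estimator of the intercept converges faster than $n^{d-1/2}$ outside a null set of values. This holds for the finite variance solution and for the usual βARFIMA recursion started from zero errors.

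**MSC subject classification:** 62M10 · 60G10 · 60G42 · 62F12.

## 1 Introduction

Rates and proportions recorded over time are often modeled by giving each observation a beta law, conditionally on the past. The βARMA model of Rocha and Cribari-Neto (2009) does so with short-range dependence. Pumi et al. (2019) extended it to the βARFIMA model, whose memory parameter $d$ ranges over $(-1/2,1/2)$. In this work we study how much of that range is compatible with the hypothesis on which the model is built.

Let $\{y_t\}_{t\in\mathbb Z}$ be adapted to a filtration $\{\mathcal F_t\}$, with

$$y_t\mid\mathcal F_{t-1}\sim\mathrm{Beta}\big(\nu\mu_t,\nu(1-\mu_t)\big),\tag{1}$$

where $\mu_t\in(0,1)$ is $\mathcal F_{t-1}$-measurable and $\nu>0$ is the precision. Let $g$ be a link function, $\phi(z)=1-\sum_{j=1}^p\phi_jz^j$ and $\theta(z)=1+\sum_{j=1}^q\theta_jz^j$.

Pumi et al. (2019, Section 2) reach their model in two steps. They first suppose that $g(y_t)$ is a stationary ARFIMA$(p,d,q)$ process whose errors $r_t$ are adapted martingale differences. Without covariates, and with a level $\omega$, this reads

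$$g(y_t)=\omega+\sum_{k\ge0}\psi_kr_{t-k},\qquad E(r_t\mid\mathcal F_{t-1})=0,\tag{2}$$

where $\psi(z)=\sum_k\psi_kz^k=(1-z)^{-d}\theta(z)/\phi(z)$. They then approximate $E(g(y_t)\mid\mathcal F_{t-1})$ by $g(\mu_t)$ and obtain the recursion

$$g(\mu_t)=\alpha+\sum_{j=1}^p\phi_jg(y_{t-j})+\sum_{k\ge1}c_k\big(g(y_{t-k})-g(\mu_{t-k})\big),\tag{3}$$

where $\sum_kc_kz^k=(1-z)^{-d}\theta(z)$ and, in our notation, $\alpha=\phi(1)\omega$. We call (1)–(2) the *exact model*.

Pumi et al. (2021) describe stationarity of models in this family as an open subject. For $d=0$ and the logit link, the exact model is the logit-Beta-M-GARMA model of Zheng et al. (2015), who give sufficient conditions for stationarity by Markov chain methods. We claim no novelty for existence in that case.

With long memory, the closest results concern errors $r_t=\zeta_t\sigma(\omega+\sum_{k\ge1}\psi_kr_{t-k})$ with i.i.d. $\zeta_t$. Conditions on $\sum\psi_k^2$ for such equations appear in Giraitis et al. (2000, 2018). Doukhan et al. (2016, Theorem 4) give a sufficient condition for Lipschitz $\sigma$, and prove it necessary for finite variance when $\sigma(x)^2=a_1^2+a_2^2x^2$ and $\omega\neq0$. Those results do not cover (1), where the shape of the error law changes with $\mu_t$ and its variance is not quadratic in the predictor.

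The mechanism behind our results is the following. When $\mu_t$ is close to zero, $-\log y_t$ is nearly exponential, so the error is as large as the predictor itself. Such values of $\mu_t$ may be very rare, but they have positive probability for every $\nu$, and they decide whether a solution exists. This gives a lower bound on the error variance (Theorem 3.1), which is sharp (Theorem 4.1), and an obstruction that needs no moment assumption (Theorem 3.2). These results concern the exact model. Theorem 5.1, on the intercept, also covers (3).

## 2 The exact model

We work under the following conditions.

### Assumptions

**(A)** The link $g:(0,1)\to\mathbb R$ is a continuous increasing bijection. The functions $x\mapsto-g(e^{-x})$ and $x\mapsto g(1-e^{-x})$ are regularly varying at infinity with the same index $\kappa\ge0$.

**(B)** $|d|<1/2$, and $\phi$ and $\theta$ have no zeros in $\{|z|\le1\}$.

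The index is $\kappa=1$ for the logit, $\kappa=1/2$ for the probit and $\kappa=0$ for $g=\operatorname{arsinh}\circ\operatorname{logit}$. Write $1/\psi(z)=\sum_j\pi_jz^j$. Under (B), both sequences of coefficients decay geometrically if $d=0$. Otherwise

$$\psi_k\sim\frac{\theta(1)}{\phi(1)\Gamma(d)}k^{d-1},\qquad\pi_k=O(k^{-1-d})\tag{4}$$

(see Brockwell and Davis, 1991, Section 13.2).

A *solution* is a process satisfying (1)–(2) on some filtered probability space, with the series converging almost surely. Conditional expectations are taken under the conditional law, so no unconditional moment is presupposed. A solution has *finite variance* if $\sup_tEr_t^2<\infty$. It is *stationary* if $\{r_t\}$ is strictly stationary.

Let $\mathcal E$ be a standard exponential variable and put

$$\Psi=\sum_{k\ge1}\psi_k^2,\qquad\xi=\frac{\mathcal E^\kappa}{\Gamma(1+\kappa)}-1,\qquad\lambda_b=(E|\xi|^b)^{1/b}\quad(b\ge1).$$

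In particular, $\lambda_2^2=\Gamma(1+2\kappa)/\Gamma(1+\kappa)^2-1$.

For $Y\sim\mathrm{Beta}(\nu\mu,\nu(1-\mu))$, let $M(\mu)=Eg(Y)$. When $m=M(\mu)$, let $Q_m$ be the law of $g(Y)-m$ and let $s_b(m)=(\int|r|^bQ_m(dr))^{1/b}$. The letter $C$ denotes a constant that may change from line to line.

**Lemma 2.1.** *Under (A), $M$ is a continuous increasing bijection from $(0,1)$ onto $\mathbb R$. The law $Q_m$ has support $\mathbb R$ and is weakly continuous in $m$, and each $s_b$ is finite and continuous. As $|m|\to\infty$, the law of $r/m$ under $Q_m$ converges to that of $\xi$, and $s_b(m)/|m|\to\lambda_b$.*

*Proof.* By (A), $|g(y)|\le C(1+|\operatorname{logit}y|)^{\kappa+1}$. Hence the law and the moments of $g(Y)$ are continuous in $\mu$, by dominated convergence. The beta family with fixed $\nu$ has strictly monotone likelihood ratio, so $M$ is strictly increasing. The support is $\mathbb R$ because $g$ is onto. It remains to study the endpoints, and by symmetry we let $a=\nu\mu\to0$.

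Put $G(x)=-g(e^{-x})$ and $T=-a\log Y$, so that $g(Y)=-G(T/a)$. The density of $T$ is

$$\frac{e^{-t}(1-e^{-t/a})^{\nu-a-1}}{aB(a,\nu-a)},\qquad\text{with }aB(a,\nu-a)\to1.$$

By monotonicity and Potter's bound (Bingham et al., 1987, Theorem 1.5.6), there is $x_0>0$ such that $0<G(x')/G(x)\le2(1+x'/x)^{\kappa+1}$ for $x,x'\ge x_0$.

On $t\ge ax_0$, the density of $T$ is at most $Ce^{-t}$. It tends to $e^{-t}$, while $G(t/a)/G(1/a)\to t^\kappa$. On the complementary event $\{Y>e^{-x_0}\}$, the density of $Y$ is at most $Ca(1-y)^{\nu/2-1}$ once $a\le\nu/2$. That event therefore contributes $O(a)$ to every moment. It follows that

$$Eh\big(-g(Y)/G(1/a)\big)\to Eh(\mathcal E^\kappa)$$

for every continuous $h$ of polynomial growth. Thus $M(\mu)\sim-\Gamma(1+\kappa)G(1/a)\to-\infty$, and $g(Y)/M(\mu)-1$ converges to $\xi$ in law and with all absolute moments. ∎

By the lemma, the exact model is equivalent to

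$$m_t=\omega+\sum_{k\ge1}\psi_kr_{t-k},\qquad r_t\mid\mathcal F_{t-1}\sim Q_{m_t},\tag{5}$$

with $\mu_t=M^{-1}(m_t)$ and $y_t=g^{-1}(m_t+r_t)$. Moreover, whenever $\lambda<\lambda_b<\Lambda$, there is $C$ such that

$$\lambda|m|-C\le s_b(m)\le\Lambda|m|+C,\qquad m\in\mathbb R.\tag{6}$$

## 3 Lower bounds

In this section we show that large values of $\Psi$ are impossible. Taking expectations in (5) is not enough, because the constant in the lower bound (6) can offset any excess. We condition instead on a rare large value of the predictor.

### 3.1 Growth of conditional moments

Write $\|X\|_b=E(|X|^b\mid\mathcal F_0)^{1/b}$. For $t\ge1$,

$$m_t=f_t+\sum_{k=1}^{t-1}\psi_kr_{t-k},\qquad f_t=\omega+\sum_{k\ge t}\psi_kr_{t-k},\tag{7}$$

where $f_t$ is $\mathcal F_0$-measurable and $f_1=m_1$. By (6) and (7), $\|r_t\|_2\le C(1+|f_t|+\sum_{s=1}^{t-1}\|r_s\|_2)$. Induction gives, with $D=1+C$,

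$$\|r_t\|_2\le D^t\Big(1+\max_{1\le s\le t}|f_s|\Big).\tag{8}$$

In particular, all conditional norms below are finite.

We use the martingale convexity inequality of Ricard and Xu (2016). On any probability space, for $1<b\le2$, $X\in L^b$ and a sub-$\sigma$-field $\mathcal G$,

$$\|X\|_{L^b}^2\ge\|E(X\mid\mathcal G)\|_{L^b}^2+(b-1)\|X-E(X\mid\mathcal G)\|_{L^b}^2.\tag{9}$$

**Lemma 3.1.** *Assume (A) and (B), and let $1<b\le2$ satisfy $(b-1)\lambda_b^2\Psi>1$. There is $\rho\in(0,1)$ such that, for every solution, $\rho^t\|r_t\|_b^2$ does not tend to zero in probability as $t\to\infty$.*

*Proof.* Choose $0<\lambda<\lambda_b$ and $K$ such that the weights $w_k=(b-1)\lambda^2\psi_k^2$ satisfy $\sum_{k=1}^Kw_k>1$. Define $\rho\in(0,1)$ by $\sum_{k=1}^Kw_k\rho^k=1$. Put $u_t=\|r_t\|_b$ for $t\ge1$ and $u_t=0$ otherwise.

Take $\lambda'\in(\lambda,\lambda_b)$. Since $u_t=\|s_b(m_t)\|_b$, (6) and Minkowski's inequality give $\lambda'\|m_t\|_b\le u_t+C$. Hence $u_t^2\ge\lambda^2\|m_t\|_b^2-C_1$ for a constant $C_1$.

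Applying (9) repeatedly to the martingale sum in (7), under the conditional law given $\mathcal F_0$, we get

$$\|m_t\|_b^2\ge f_t^2+(b-1)\sum_{k=1}^{t-1}\psi_k^2u_{t-k}^2.$$

Therefore

$$u_t^2\ge\lambda^2f_t^2-C_1+\sum_{k=1}^Kw_ku_{t-k}^2,\qquad t\ge1.$$

Multiply by $\rho^t$ and sum over $1\le t\le T$. The sequence $S_T=\sum_{t\le T}\rho^tu_t^2$ is nondecreasing, so $\sum_{k=1}^Kw_k\rho^kS_{T-k}\ge S_{T-K}$. We obtain

$$\sum_{t=T-K+1}^T\rho^tu_t^2\ \ge\ \rho\lambda^2m_1^2-\frac{C_1}{1-\rho}\qquad\text{for all }T\ge1.\tag{10}$$

Let $k\ge1$ be the first index with $\psi_k\ne0$. Then $m_1-\psi_kr_{1-k}$ is $\mathcal F_{-k}$-measurable, and the law of $r_{1-k}$ given $\mathcal F_{-k}$ has support $\mathbb R$. So the right side of (10), which does not depend on $T$, exceeds one with positive probability. The left side has only $K$ terms, and the claim follows. ∎

### 3.2 Solutions with finite variance

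**Theorem 3.1.** *Assume (A) and (B). If $\lambda_2^2\Psi>1$, there is no finite variance solution, for any $\nu$ and $\omega$. Consequently, every stationary finite variance solution satisfies*

$$\frac{\operatorname{Var}(r_t)}{\operatorname{Var}(g(y_t))}\ \ge\ 1-\frac{\Gamma(1+\kappa)^2}{\Gamma(1+2\kappa)}.\tag{11}$$

*The bound is $1/2$ for the logit link and $1-\pi/4$ for the probit link.*

*Proof.* A finite variance solution has $E(\rho^t\|r_t\|_2^2)=\rho^tEr_t^2\to0$ for every $\rho\in(0,1)$. Lemma 3.1 with $b=2$ then forces $\lambda_2^2\Psi\le1$. In the stationary case the ratio in (11) is $1/(1+\Psi)\ge\lambda_2^2/(1+\lambda_2^2)$. ∎

**Remark 3.1.** The proof uses only that $\{\psi_k\}$ is square summable, so (11) is not special to ARFIMA coefficients. Nonexistence also persists if a bounded $\mathcal F_{t-1}$-measurable regression term is added to (2). Such a term only changes the constant $C$ in (6).

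### 3.3 Solutions without moments

One might hope to recover the remaining values of $d$ by allowing infinite variance. When $\kappa>0$ this fails near $d=1/2$. Convergence of the series in (2) limits how often large errors can occur, and we show that this limit is incompatible with Lemma 3.1.

**Theorem 3.2.** *Assume (A) and (B), with $d>0$. If*

$$\frac d{1-d}\,\lambda_{1/(1-d)}^2\,\Psi>1,\tag{12}$$

*then there is no stationary solution, for any $\nu$ and $\omega$.*

*Proof.* Put $b=1/(1-d)\in(1,2)$, so that (12) is the hypothesis of Lemma 3.1. Let $\rho$ be given by that lemma, and suppose that a stationary solution exists.

*Step 1: the largest error.* The terms of a convergent series tend to zero. By (4), $r_{-k}=o(k^{1/b})$ almost surely. By stationarity,

$$r_n^*:=\max_{1\le t\le n}|r_t|=o_P(n^{1/b}).\tag{13}$$

*Step 2: a crude second moment bound.* Conditioning at the first $t\ge1$ with $|m_t|>T$ gives

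$$P\Big(\max_{1\le t\le T}|m_t|>T\Big)\le P(r_T^*>T^{1/b})+\sup_{|m|>T}Q_m\big(|r/m|\le T^{-d}\big).$$

Condition (12) implies $\kappa>0$, so $\xi$ has no atom at zero. Both terms thus tend to zero, by (13) and Lemma 2.1.

By (7), $|f_t|\le|m_t|+CTr_T^*$ for $1\le t\le T$. Hence $\max_{t\le T}|f_t|\le T^2$ with probability tending to one. By (8), there is a constant $D_1$ such that

$$P\big(E(r_T^2\mid\mathcal F_0)\le D_1^T\big)\to1.\tag{14}$$

*Step 3: conditional tails.* Fix $c>0$ and put $x=e^{cT}$. We claim that

$$P\big(P(|r_T|>x\mid\mathcal F_0)\le T^2x^{-b}\big)\to1.\tag{15}$$

Let $N=\lfloor x^b/T\rfloor$ and

$$h_i=P(|r_{(i+1)T}|>x\mid\mathcal F_{iT}),\qquad S=\sum_{i=0}^{N-1}h_i.$$

By (5), each $h_i$ is the same measurable function of $(r_{iT},r_{iT-1},\dots)$. The $h_i$ are therefore identically distributed.

Let $A$ be the event that $|r_{iT}|\le x$ for $1\le i\le N$. Since $NT\le x^b$, (13) gives $P(A)\to1$. Successive conditioning and the inequality $(1-h)e^h\le1$ give $E(1_Ae^S)\le1$. Hence

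$$P(S>\sqrt T)\le P(A^c)+e^{-\sqrt T}\to0.$$

If $S\le\sqrt T$, the number of indices with $h_i>T^2x^{-b}$ is at most $x^bT^{-3/2}$, which is at most $2N/\sqrt T$ for large $T$. Taking the expected proportion of such indices,

$$P(h_0>T^2x^{-b})\le2/\sqrt T+P(S>\sqrt T)\to0.$$

This proves (15).

*Step 4: the contradiction.* Choose $\varepsilon>0$ with $\rho e^{4\varepsilon}<1$, and an integer $J\ge2$ with $e^{(2-b)J\varepsilon}\ge D_1$. Put $x_j=e^{j\varepsilon T}$. We use (14), and (15) for the finitely many values $c=j\varepsilon$, $j<J$. With probability tending to one,

$$\begin{aligned}\|r_T\|_b^b&\le x_1^b+\sum_{j=1}^{J-1}x_{j+1}^bP(|r_T|>x_j\mid\mathcal F_0)+x_J^{b-2}E(r_T^2\mid\mathcal F_0)\\&\le(1+JT^2)e^{b\varepsilon T}+1\le e^{2b\varepsilon T}.\end{aligned}$$

Thus $\rho^T\|r_T\|_b^2\to0$ in probability, contradicting Lemma 3.1. ∎

## 4 Existence and uniqueness

In this section we show that Theorem 3.1 cannot be improved. The construction is an averaging argument of Krylov–Bogolyubov type, in which orthogonality of the errors controls the infinite past.

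**Theorem 4.1.** *Assume (A) and (B). If $\lambda_2^2\Psi<1$, a stationary finite variance solution exists for every $\nu>0$ and $\omega\in\mathbb R$. In particular, the constant in (11) is optimal for every $\nu$ and $\omega$.*

*Proof.* By Lemma 2.1, we can choose $\Lambda$ and $C$ with $\Lambda^2\Psi<1$ and $s_2(m)^2\le\Lambda^2m^2+C$. Set $r_t=0$ and $m_t=\omega$ for $t\le0$, and generate (5) for $t\ge1$. Orthogonality and induction give

$$Er_t^2\le B:=\frac{\Lambda^2\omega^2+C}{1-\Lambda^2\Psi},\qquad E\Big(m_t-\omega-\sum_{k=1}^K\psi_kr_{t-k}\Big)^2\le B\sum_{k>K}\psi_k^2\tag{16}$$

for all $t$ and all $K\ge0$.

Let $P_n$ be the average over $1\le j\le n$ of the laws of $\{(r_{j+t},m_{j+t})\}_{t\in\mathbb Z}$. By (16), these measures are tight on $(\mathbb R^2)^{\mathbb Z}$. Any weak limit point $P$ is shift invariant, since $P_n$ and its shift differ by $O(1/n)$ in total variation.

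The bounds (16) concern nonnegative continuous functions, so they hold under $P$. Hence the first equation of (5) holds in $L^2(P)$.

For bounded continuous $h$ and $H$, the identity

$$E\big[h(r_t)H(r_{t-1},\dots,r_{t-K})\big]=E\Big[H(r_{t-1},\dots,r_{t-K})\int h\,dQ_{m_t}\Big]$$

holds under $P_n$ up to $O(1/n)$, for each fixed $t$. It passes to $P$ because $Q_m$ is weakly continuous. This is the second equation of (5), with $\mathcal F_t=\sigma(r_s:s\le t)$.

The $r_t$ are therefore orthogonal under $P$. Since $\sum_k\psi_k^2\log^2k<\infty$, the series converges almost surely by the Rademacher–Menshov theorem.

For the last assertion, take $p=q=0$. Then $\Psi$ takes every positive value as $d$ ranges over $(0,1/2)$, so $1/(1+\Psi)$ comes arbitrarily close to the bound in (11). ∎

For the logit link we can say more. Its Lipschitz constant, in the following sense, is no larger than its slope at infinity $\lambda_2=1$. Let $R(m,\cdot)$ be the quantile function of $Q_m$.

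**Lemma 4.1.** *For the logit link and every $\nu>0$,*

$$\int_0^1\big(R(m,u)-R(m',u)\big)^2du\le(m-m')^2.$$

*Proof.* With $a=\nu\mu$, the variable $X=\operatorname{logit}Y$ has density

$$e^{-V(x)}=\frac{e^{ax}(1+e^x)^{-\nu}}{B(a,\nu-a)},$$

and $V$ is convex. This is a natural exponential family in $a$, so

$$\frac{dm}{da}=\operatorname{Var}X=v(a):=\sum_{j\ge0}\big[(a+j)^{-2}+(\nu-a+j)^{-2}\big].\tag{17}$$

Let $F$ be the distribution function of $X$, and let

$$\tau(x)=e^{V(x)}\int_x^\infty(s-m)e^{-V(s)}ds>0$$

be its Stein kernel, for which $E\tau(X)=v$. Since $\partial_aF=-\tau e^{-V}$, implicit differentiation gives $\partial_aF^{-1}(u)=\tau(F^{-1}(u))$. Hence

$$\partial_mR(m,u)=\frac{\tau(F^{-1}(u))}v-1,\qquad\int_0^1(\partial_mR)^2du=\frac{\operatorname{Var}\tau(X)}{v^2}.$$

By the Cauchy–Schwarz inequality in $m$, it suffices to show that $E\tau^2\le2v^2$. This is the one-dimensional form of an inequality of Chen and Klartag (2026, Theorem 1.5). They state it for compactly supported laws, so we give the argument for the present density.

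The kernel $k(x,x')=F(x\wedge x')-F(x)F(x')$ is nonnegative, and $\int k(x,x')dx'=\tau(x)e^{-V(x)}$. Hoeffding's covariance identity therefore gives the classical bound (see Cacoullos, 1982)

$$\operatorname{Var}\tau(X)=\iint k(x,x')\tau'(x)\tau'(x')\,dx\,dx'\le E[\tau\,\tau'^2].$$

Next, $\tau'=V'\tau-(x-m)$, and differentiating again yields

$$(\tau'e^{-V})'=(V''\tau-1)e^{-V}\ge-e^{-V}.$$

Multiply by $\tau^2$ and integrate by parts. The boundary terms vanish, because $\tau$ and $\tau'$ grow at most linearly and $e^{-V}$ decays exponentially. We get $2E[\tau\,\tau'^2]\le E\tau^2$. Thus $E\tau^2-v^2\le\frac12E\tau^2$, as required. ∎

**Theorem 4.2.** *For the logit link, under (B) and $\Psi<1$, all finite variance solutions with given parameters have the same law. They are stationary and ergodic.*

*Proof.* We follow the contraction scheme of Doukhan et al. (2016). Given a solution, put $U_t=Q_{m_t}((-\infty,r_t])$. Each $U_t$ is uniform, $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$, and

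$$r_t=R\Big(\omega+\sum_{k\ge1}\psi_kr_{t-k},\,U_t\Big).\tag{18}$$

Consider the Banach space of martingale difference sequences with finite norm $\sup_t(Er_t^2)^{1/2}$. The right side of (18) maps this space into itself. By Lemma 4.1 and orthogonality, it is a contraction with constant $\sqrt\Psi$.

The solution is thus the limit of the iterates started from zero. Hence $r_t$ is a fixed measurable function of $(U_t,U_{t-1},\dots)$, determined by the parameters. All the claims follow. ∎

## 5 Parameter estimation

Theorem 4.1 of Pumi et al. (2019) states a $\sqrt n$ rate for every parameter, and their Remark 4.2 argues that long memory does not affect this rate. Their Assumption C confines the errors to a compact set, which (1) excludes under the logit link. In this section we show that, for the intercept, the conclusion cannot be recovered by weakening that assumption. The obstruction is the rate familiar from linear estimation of a long-memory mean (Adenstedt, 1974).

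Take the logit link, assume (B) with $d>0$, and let all parameters other than $\omega$ be known. Let $P_\omega$ be the law of $(y_1,\dots,y_n)$ in either of two models:

- **(i)** the finite variance solution of the exact model, with $\Psi<1$;
- **(ii)** the model (1) and (3), with $\alpha=\phi(1)\omega$, fixed presample observations and zero presample errors, for any $\Psi$.

**Theorem 5.1.** *In both models there is $c>0$ such that, with $\delta_n=cn^{d-1/2}$, the error probability $e_n(\omega)=P_\omega(|\hat\omega_n-\omega|\ge\delta_n)$ of any estimator satisfies*

$$e_n(\omega)+e_n(\omega+2\delta_n)\ge1/2\qquad\text{for all }n\text{ and }\omega.\tag{19}$$

*Consequently, $n^{1/2-d}(\hat\omega_n-\omega)$ can tend to zero in probability only for a Lebesgue null set of $\omega$. In particular, $\sqrt n$-consistency fails for almost every $\omega$. In model (i), the sample mean of $g(y_t)$ attains the rate $n^{d-1/2}$.*

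*Proof.* We first show that the Kullback–Leibler divergence satisfies

$$\mathrm{KL}(P_\omega\,\|\,P_{\omega+\delta})\le C\delta^2n^{1-2d},\qquad0<\delta\le1,\tag{20}$$

with $C$ independent of $\omega$. The divergence between two beta laws of precision $\nu$, with first shape parameters $a$ and $a'$, is

$$\int_a^{a'}(a'-s)v(s)\,ds=\int_a^{a'}\big(m(s)-m(a)\big)ds,\tag{21}$$

where $m(s)=M(s/\nu)$.

*Model (i).* By (17), $v$ is bounded away from zero. Changing variables from $s$ to $m(s)$ shows that (21) is at most $C(m(a')-m(a))^2$.

Since $d>0$, we have $\sum_j|\pi_j|<\infty$ and $\sum_j\pi_j=0$. Inverting (2) in $L^2$ gives

$$m_t=-\sum_{j\ge1}\pi_jg(y_{t-j}),\tag{22}$$

which does not involve $\omega$.

Construct the solutions at $\omega$ and $\omega+\delta$ from the same uniforms in (18), and let $\Delta$ denote differences between them. Lemma 4.1 gives $E(\Delta r_t)^2\le\delta^2+\Psi E(\Delta r_t)^2$. Hence $E(\Delta g(y_t))^2\le2\delta^2/(1-\Psi)$.

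Condition on $(U_s)_{s\le0}$. Along the same observations $y_1,\dots,y_{t-1}$, the two predictors (22) differ by

$$D_t=-\sum_{j\ge t}\pi_j\,\Delta g(y_{t-j}).$$

By (4) and Minkowski's inequality, $ED_t^2\le C\delta^2t^{-2d}$. The chain rule bounds the divergence between the two conditional laws by $C\sum_{t\le n}D_t^2$. Joint convexity of the divergence gives (20).

*Model (ii).* Along the same observations, the two values of $\eta_t=g(\mu_t)$ differ by $D_t$, where $D_t=\phi(1)\delta-\sum_{k=1}^{t-1}c_kD_{t-k}$. So $D_t$ is $\phi(1)\delta$ times the sum of the first $t$ coefficients of $(1-z)^d/\theta(z)$, and $|D_t|\le C\delta t^{-d}$.

Now $da/d\eta=a(\nu-a)/\nu$, and $v(a)\le C[a(\nu-a)]^{-2}$ by (17). Also, $a(\nu-a)$ changes by a factor of at most $e^{|D_t|}$ when $\eta$ moves by $D_t$. Hence (21) is at most $CD_t^2$, and the chain rule gives (20).

*Conclusion.* By (20) and Pinsker's inequality, $P_\omega$ and $P_{\omega+2\delta_n}$ are within $1/2$ in total variation if $c$ is small. The events $\{|\hat\omega_n-\omega|<\delta_n\}$ and $\{|\hat\omega_n-\omega-2\delta_n|<\delta_n\}$ are disjoint, which gives (19).

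By (20), $P_\omega$ is continuous in total variation, so $e_n$ is measurable. Let $S$ be a bounded measurable set on which $e_n\to0$. Integrating (19) over $S\cap(S-2\delta_n)$,

$$\tfrac12\,|S\cap(S-2\delta_n)|\le2\int_Se_n(\omega)\,d\omega\to0.$$

The left side tends to $|S|/2$, so $S$ is null.

Finally, in model (i) the autocovariances of $g(y_t)$ are $O(k^{2d-1})$. The sample mean is thus unbiased with variance $O(n^{2d-1})$. ∎

## 6 Numerical thresholds

In this section we evaluate the bounds. For fractional noise, that is, $p=q=0$,

$$1+\Psi=\gamma(d):=\frac{\Gamma(1-2d)}{\Gamma(1-d)^2}.$$

This function is below $4/\pi$ on $(-1/2,0]$ and increases to infinity on $[0,1/2)$. For the logit and probit links, let $d^*$ be the positive root of $\gamma(d)=1+\lambda_2^{-2}$. A finite variance solution exists for $d<d^*$ and does not exist for $d>d^*$.

To check (12), we bound $E\xi^2$ by Hölder's inequality between the moment of order $1/(1-d)$ and a higher one. This gives

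$$\lambda_{1/(1-d)}^2\ge\lambda_2^2A^{2d-1}.$$

For the logit, the third absolute moment gives $A=(12/e-2)^2$. For the probit, the fourth moment gives $A=(32-3\pi^2)/(4-\pi)^2$. The resulting lower bound on the left side of (12) increases with $d$. It exceeds $1.02$ at $d=0.43$ for the logit, and $1.07$ at $d=0.47$ for the probit.

**Table 1.** Thresholds for fractional noise, valid for every $\nu$ and $\omega$.

| Link | $\kappa$ | Bound (11) | Finite variance threshold | No stationary solution |
|---|---|---|---|---|
| logit | $1$ | $1/2$ | $d^*\approx0.395$ | $d\ge0.43$ |
| probit | $1/2$ | $1-\pi/4$ | $d^*\approx0.462$ | $d\ge0.47$ |
| arsinh ∘ logit | $0$ | $0$ | all $d<1/2$ allowed | never |

The simulations of Pumi et al. (2019) use the logit link with $\phi_1=0.2$, $\theta_1=-0.3$ and $d\in\{0.15,0.30,0.45\}$. For these coefficients, $7/8\le|\theta/\phi|\le13/12$ on the unit circle.

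For the first two values of $d$, Parseval's identity gives $1+\Psi\le(13/12)^2\gamma(0.3)<1.6$, so the exact model has a solution. For $d=0.45$ it gives $1+\Psi\ge(7/8)^2\gamma(0.45)>2.78$, and the left side of (12) exceeds $1.2$. In that scenario, the stationary process that the recursion is meant to approximate does not exist.

**Remark 6.1.** The complementary log-log link has index $1$ at zero and index $0$ at one, so it violates (A). For fractional noise with $d>0$, its finite variance threshold is nevertheless that of the logit. By symmetry, the same holds for the log-log link.

Indeed, the proof of Lemma 2.1 gives $s_2(m)/|m|\to1$ as $m\to-\infty$, and $s_2(m)/m\to0$ as $m\to\infty$. This suffices for the proof of Theorem 4.1 when $\Psi<1$.

Suppose that $\Psi>1$ and that a finite variance solution exists. For $\lambda<1$ we have $s_2(m)\ge\lambda|m|-m^+-C$. So (10) holds for $b=2$, with $C_1/(1-\rho)$ replaced by $C\sum_{t\ge1}\rho^t(1+\|m_t^+\|_2^2)$.

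The weights $-\pi_j$ in (22) are positive and decreasing, and they sum to one. On $\{r_0\le0\}$, therefore,

$$\|m_t^+\|_2\le W+\max_{1\le s<t}\|g(y_s)^+\|_2,\qquad W=|m_0|+\sum_{j\ge1}|\pi_jg(y_{-j})|,$$

where $W$ is finite and $\mathcal F_{-1}$-measurable. For every $\varepsilon>0$ we also have $\|g(y_s)^+\|_2\le(1+\varepsilon)\|m_s^+\|_2+C$. This follows from the limit of $s_2(m)/m$ when $m\ge0$, and from stochastic monotonicity when $m<0$.

Hence $\|m_t^+\|_2\le C(1+W)(1+\varepsilon)^t$ on $\{r_0\le0\}$. If $\rho(1+\varepsilon)^2<1$, the new term in (10) is at most $C(1+W)^2$ there. Given $\mathcal F_{-1}$, the error $r_0$ is unbounded below, so the right side of (10) exceeds one with positive probability. This contradicts finite variance, as in Theorem 3.1.

## 7 Conclusion and final remarks

In this work we showed that a conditional beta law with constant precision limits how predictable a linear process with martingale difference errors on the link scale can be. Under (A) and (B), finite variance solutions exist when $\lambda_2^2\Psi<1$ and do not exist when $\lambda_2^2\Psi>1$. The limit depends on the link only through $\kappa$, and a larger precision does not relax it. Within this class of links, the whole range $|d|<1/2$ is available exactly when $\kappa=0$. Under the logit link, positive memory also rules out $\sqrt n$ estimation of almost every intercept, in both models of Section 5.

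We have not settled the boundary case $\lambda_2^2\Psi=1$. Nor do we know whether stationary solutions of infinite variance exist between the two thresholds of Table 1. Theorem 3.2 concerns the moving average form (2), and it does not exclude processes of infinite variance that satisfy only the autoregressive form (22).
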